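\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Observe Together, Play Apart:\\ The Optimal Loss of Multi-player Bandits with Pre-observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ players who share $K$ Bernoulli arms and cannot communicate. Each player may pre-observe arms, at cost $\tau$ apiece, before playing one. Earlier work prevents collisions by giving the players disjoint observation lists. However, players who observe the same arm see the same outcome, and they can use it to coordinate. We determine the smallest loss achievable by \emph{any} collision-free policy, up to a universal constant, for all $M$, $K$, $\tau$ and all arm means. The answer is an explicit formula, and a deterministic polynomial-time policy, HB-OBP, attains it. In a large system with identical arms at critical load, it gives a loss of $\Theta(\sqrt\tau)$ per player, compared with $\Theta(1)$ for disjoint lists and $\Theta(\tau)$ with real-time communication. For identical arms with spare capacity and integer $K/M$, we show that a last-in-first-out rule is asymptotically optimal, including the leading constant. When the means are unknown, the players can come within a constant factor of the optimal loss over $T$ rounds at an extra cost of $O(KM\log(KT))$, without ever colliding.
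\end{abstract}

\section{Introduction}
In a multi-player multi-armed bandit (MAB) problem, several players choose among the same arms, and players who choose the same arm collide. Zuo, Zhang and Joe-Wong~\cite{zuo} added \emph{pre-observations} to this problem: a player may check whether arms are available before playing one, and each check uses up a fraction $\tau$ of the round. Their central question is how players should organize these checks when they cannot communicate. They assign disjoint lists of arms to the players and bound the regret relative to greedy choices of lists. This leaves open how well the players could do with the best possible policy, even when the arm means are known.

\subsection{Overlapping Pre-observations}
Collision-free policies are identified in~\cite{zuo} with disjoint lists, but the class is much larger. Suppose that player 1 has the list $(1,2)$ and player 2 has the list $(3,4)$. If player 1 finds both of her arms unavailable, she can go on to observe arms 3 and 4. When both are available, she knows that player 2 plays arm 3, so she can safely play arm 4. No message has been sent.

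By observing every arm, the players could match themselves to the available arms perfectly, but this is expensive. The problem is therefore to decide {\it\textbf{how much each player should learn about what the others see}}. A policy is now a collection of $M$ decision trees that must be compatible on all $2^K$ outcomes. To find the best one, we need a lower bound that holds for {\it\textbf{every adaptive pattern of observations}}, and a construction that meets it for {\it\textbf{arbitrary arm means}}.

\subsection{Applications}
In a cognitive radio network, nearby users see the same licensed transmissions, and sensing takes time away from sending data. Our loss is the total airtime that the users fail to use. Our results show how much of it must be lost without a control channel, and how much is recovered by adding channels. The same model describes clients that poll servers before submitting jobs, when a poll reveals whether a server is up but does not reserve it.

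\subsection{Our Contributions}
We first \textbf{find an asymptotically optimal policy for identical arms} with spare capacity and integer $K/M$. A last-in-first-out rule attains the optimal leading constant among all collision-free policies, without knowing the arm mean. Already under the assumption $K\tau<1$ of~\cite{zuo}, its total loss can stay bounded as $M$ grows, while the best disjoint lists lose $\Omega(M)$.

Our main contribution is to \textbf{characterize the optimal loss on every instance}, up to a universal constant. Informally, players who can each afford $u$ observations do as well as an all-knowing controller whose arms have had their means lowered by one standard error of $u$ samples. We \textbf{construct a polynomial-time policy, HB-OBP,} that attains this bound for all $\tau$ simultaneously. We also show that allowing a small expected number of colliding pairs gains at most a squared logarithmic factor.

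Finally, we \textbf{learn these policies with no communication and no collisions}. The benchmark is the optimal collision-free policy, and the bound does not depend on gaps between the means.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:identical} and~\ref{sec:general} treat identical and general arms, Section~\ref{sec:learning} treats unknown means, and Section~\ref{sec:discussion} discusses what remains open. The Appendix contains all proofs.

\section{Related Work}\label{sec:related}
Multi-player bandits are surveyed in~\cite{survey}. When each player samples one arm per round, $\tilde O(\sqrt T)$ regret is possible with no collisions, with high probability~\cite{bbs}. There the offline problem is trivial and the difficulty lies in learning. With pre-observations, a new coordination problem arises in every round. The closest work is~\cite{zuo}, whose model we use. Other works optimize sensing orders for several users~\cite{zhao,shokri}, or let a single decision maker probe arms and then assign them~\cite{misra,xu}. To our knowledge, the optimum over all adaptive policies without communication has not been characterized before.

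Allocating agents to the heads of a coin sequence is studied in probability under the name \emph{extra head schemes}~\cite{liggett,hl,hp}. Our rule for identical arms adapts the parenthesis matching of Meshalkin~\cite{meshalkin} and Liggett~\cite{liggett}; what is new is its optimality. For identical coins on $\mathbb Z^d$ at exact balance, Holroyd and Liggett~\cite{hl} show that sites beyond distance $r$ must be examined with probability $\Omega(r^{-d/2})$. This is the closest precedent for our square-root law. Our bounds count observations with no underlying geometry, and they cover finite systems with arbitrary means and loads.

We also use several classical ideas. Our lower bounds are change-of-measure arguments in the tradition of~\cite{ww,lr}. HB-OBP matches over dyadic scales, as in~\cite{akt}, and allocates by a fixed priority order, as in the divisor methods of apportionment~\cite{by}.

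\section{Identical-arm Setting}\label{sec:identical}
We first define the model for general means $\mu=(\mu_1,\dots,\mu_K)$. In each round, arm $k$ is \emph{available} ($Y_k=1$) with probability $\mu_k$, independently across arms and rounds. The players have distinct indices $1,\dots,M$ and all face the same vector $Y$. Observing arm $k$ reveals only $Y_k$.

Fix $\tau\in(0,1]$. Under a \textbf{policy}, player $m$ adaptively observes $Q_m\le1/\tau$ distinct arms. She then either plays an arm that she has seen to be available, for a reward of $1-\tau Q_m$, or abstains, for a reward of $0$. Her decisions depend only on her own observations and on a shared random seed independent of $Y$. The seed can include anything exchanged before the round, so the centralized policies of~\cite{zuo} are covered. A policy is \textbf{collision-free} if no two players play the same arm, for every seed and every vector in $\{0,1\}^K$. We do not need the assumption $K\tau<1$.

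Let $F_m$ be the event that player $m$ abstains, and let $\ell_m$ be one minus her reward. Then
\begin{equation}\label{eq:ell}
\max\{\tau,\ \tau Q_m,\ \mathbf 1_{F_m}\}\le \ell_m\le1 .
\end{equation}
The \textbf{loss} of a policy $\pi$ is $\cL_\mu(\pi):=\sum_m\E[\ell_m]$, so minimizing the loss maximizes the expected total reward. We write $\cL^*$ for the minimum loss over all collision-free policies.

In the rest of this section, $K=LM$ for an integer $L\ge2$, and all arms have the same mean $\mu$. We place the arms on a cycle and use Algorithm~\ref{alg:stack}.

\begin{algorithm}[h]
\caption{Stack Observe-Before-Play (Stack-OBP), for player $m$}\label{alg:stack}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,\min\{K,\lfloor1/\tau\rfloor\}$}
\STATE Observe arm $(m-1)L+t$ modulo $K$;
\STATE If at least $t/L$ of the $t$ observed arms are available, play the last one and stop;
\ENDFOR
\STATE Abstain.
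\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stack}
Stack-OBP is collision-free. Fix $L\ge2$ and $\mu\in(1/L,1)$, and let $\rho$ be the root in $(0,1)$ of $\rho=1-\mu+\mu\rho^L$. If $\tau\to0$ and $M/\log(1/\tau)\to\infty$, then both $\cL^*$ and the loss of Stack-OBP equal
\[
(1+o(1))\,\frac{\tau M}{1-\rho}.
\]
Every policy with disjoint lists has loss at least $(1-\mu)^LM$.
\end{theorem}

For example, take $L=2$, $\mu=2/3$ and $\tau=1/(2K)$, so that $\rho=1/2$. The optimal loss of all players together tends to $1/2$, while disjoint lists lose at least $M/9$. Thus no method of choosing or learning disjoint lists can approximate the optimal loss.

\section{General Multi-player Setting}\label{sec:general}
We now allow arbitrary $M$, $K$ and known means. For $x\ge0$, define
\[
\sigma_k:=\sqrt{\mu_k(1-\mu_k)},\qquad \mu_k(x):=(\mu_k-x\sigma_k)_+ .
\]
Let $N_x$ be a sum of independent Bernoulli variables with means $\mu_1(x),\dots,\mu_K(x)$. Define the \textbf{deficit} $D$ and the quantity $\Phi$ by
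\begin{equation}\label{eq:phi}
D(x):=\E(M-N_x)_+,\qquad \Phi:=\tau M+\tau\int_0^{1/\tau}D\big(1/\sqrt u\big)\,du .
\end{equation}
The deficit is the expected number of players that an all-knowing controller would leave without an arm if the means were lowered to $\mu_k(x)$. It is nondecreasing in $x$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $M,K\ge1$, $\tau\in(0,1]$ and $\mu\in[0,1]^K$,
\[
\Phi/86\ \le\ \cL^*\ \le\ \cL_\mu(\text{\rm HB-OBP})\ \le\ C\,\Phi ,
\]
where HB-OBP is the deterministic polynomial-time policy of Algorithm~\ref{alg:hb}.
\end{theorem}

The lower bound has a simple explanation. A player who makes $u$ observations cannot reliably distinguish the true means from the means $\mu_k(1/\sqrt u)$. Under the lowered means, the policy still avoids collisions, so on average $D(1/\sqrt u)$ players must go without an arm. The formula has the following consequences.

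\begin{corollary}\label{cor:sqrt}
(a) If $\sum_k\mu_k=M$, then $\cL^*=\Theta\big(\tau M+D(0)+\sum_k\min\{\mu_k,\sigma_k\sqrt\tau\}\big)$.

(b) Let all means be $1/2$, let $K=2(1+\delta)M$ with $0\le\delta\le1$, and let $M\ge\tau^{-2}$. Then $\cL^*/M=\Theta(\min\{\sqrt\tau,\tau/\delta\})$. If players could share observations during the round, the optimal loss per player would be $\Theta(\tau)$.
\end{corollary}

We next define the \textbf{Head-and-Block Observe-Before-Play} (HB-OBP) policy. It runs in stages of doubling length. In each stage, every player who is still waiting observes a common set of high-variance arms, called the head, and one block of other arms. Since all waiting players know the head, they can agree on how to spread its shortage or surplus over the blocks.

\textbf{Heads, shells and blocks.} Discard the arms with $\mu_k=0$. The \emph{high list} contains the arms with $\mu_k>1/2$, in increasing order of mean. The \emph{low list} contains the others, in decreasing order of mean. Thus $\sigma_k$ is nonincreasing along each list.
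\begin{itemize}
\item For $j\ge0$, the \emph{head} $H_j$ consists of the first $2^j$ arms of each list, or the whole list if it is shorter.
\item For $i\ge0$, the arms in positions $2^i+1,\dots,2^{i+1}$ of a list, if there are any, form a \emph{shell} of rank $i$.
\item For $j\le i$, the \emph{level-$j$ blocks} of this shell are its $2^{i-j}$ classes of positions modulo $2^{i-j}$, some of which may be empty.
\end{itemize}
The level-$j$ blocks partition the arms outside $H_j$. Each has at most $2^j$ arms and, for $j\ge1$, is the union of two level-$(j-1)$ blocks.

\textbf{Priorities.} For a shell $S$ of rank $i$, let $s_S$ be the value of $\sigma_k$ at position $2^i$ of its list. Set $m_S:=\sum_{k\in S}\mu_k$ and $w_S:=2^is_S$. The $a$th arm of $S$ has \emph{priority} $(m_S-a+1)/w_S$, or $+\infty$ if $w_S=0$. Ties are broken by a fixed rule that favors earlier arms within a shell. For $z\ge0$, the number of arms of $S$ with priority above $z$ is
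\begin{equation}\label{eq:cap}
c_S(z):=\big\lceil(m_S-zw_S)_+\big\rceil .
\end{equation}
We also add $M$ dummy arms of priority $-\infty$, which are never available and never observed. They form one shell of rank $\infty$ with $c_S\equiv0$, which is a single block at every level.

\textbf{Cells.} The policy is defined through a process that the players simulate. The process keeps one \emph{cell} for each block and one for the head, called the \emph{pool}. A cell holds \emph{waiting} players and \emph{free} arms, meaning available arms that are not yet assigned. We write $N(A):=\sum_{k\in A}Y_k$.

\begin{algorithm}[h]
\caption{Head-and-Block Observe-Before-Play (HB-OBP)}\label{alg:hb}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Put all players and the available arms of $H_0$ in the pool. Put every other available arm in the cell of its level-$0$ block. No arm is marked.
\FOR{$j=0,1,\dots,\lceil\log_2K\rceil$}
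\STATE \textbf{Merge:} If $j\ge1$, add the cells of the shells of rank $j-1$ to the pool, and merge the other cells according to the level-$j$ blocks;
\STATE \textbf{Mark:} Let $R_j=(M-N(H_j))_+$. The marked arms are now the $R_j$ arms of highest priority outside $H_j$;
\STATE \textbf{Transfer:} For each arm outside $H_j$ that gained a mark, move a waiting player from the pool to the cell of that arm's block. For each one that lost its mark, move a free arm from the pool to that cell;
\STATE \textbf{Match:} In each cell, assign free arms to waiting players until one of the two runs out. These players play their assigned arms;
\ENDFOR
\STATE Players who are still waiting abstain. All choices above are made in order of index.
\end{algorithmic}
\end{algorithm}

A player who would exceed $1/\tau$ observations abstains, and the others continue to simulate the unchanged process. Let $r_j(A)$ be the number of arms in $A$ that are marked in stage $j$.

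\begin{lemma}\label{lem:local}
All transfers in Algorithm~\ref{alg:hb} are feasible, and HB-OBP is collision-free. Each player can follow her own part of stages $0,\dots,j$ in polynomial time with at most $2^{j+2}$ observations. The number of players waiting after stage $j$ is $\sum_B(r_j(B)-N(B))_+$, where $B$ ranges over the level-$j$ blocks.
\end{lemma}

One might hope to escape the lower bound by tolerating a few collisions. For an arbitrary policy $\pi$, define $\cL_\mu(\pi)$ as before, as if colliding players kept their full rewards. Let $\Gamma(\pi)$ be the expected number of pairs of players who play the same arm.

\begin{theorem}\label{thm:collisions}
Every policy satisfies $\ \Phi\le113\,(1+\log(M/\tau))^2\,\cL_\mu(\pi)+e\,\Gamma(\pi)$.
\end{theorem}

Thus a policy can improve on $\cL^*$ by more than a squared logarithmic factor only if $\Gamma(\pi)=\Omega(\cL^*)$.

\section{Distributed Learning Setting}\label{sec:learning}
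Suppose now that the means are unknown and the game lasts $T$ rounds. Past observations are independent of the current outcomes, so every collision-free strategy loses at least $T\cL^*$ in expectation, even if it knows the means.

Players who plan with different estimates could collide. Pre-observations let them obtain identical estimates. In a \emph{sweep}, all players observe each of the $K$ arms once, according to a common schedule. If $K\tau\le1$, this takes one round, and player $m$ then plays the $m$th available arm if there is one. Otherwise it takes $\lceil K/\lfloor1/\tau\rfloor\rceil$ rounds, in which nobody plays.

An \emph{$\alpha$-planner} is a deterministic map from mean vectors to collision-free policies whose loss, for those means, is at most $\alpha$ times the optimum. By Theorem~\ref{thm:main}, HB-OBP is a polynomial-time planner with a universal constant $\alpha$. Exhaustive search gives $\alpha=1$.

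\begin{algorithm}[h]
\caption{Common-Estimate Observe-Before-Play (CE-OBP), with parameter $\varepsilon\in(0,1/2]$}
\begin{algorithmic}[1]
\STATE Perform $n_0=\lceil\log(2KT)/(\varepsilon^2\tau)\rceil$ sweeps and compute the empirical means $\hat\mu$;
\STATE In all remaining rounds, follow the planner's policy for $\hat\mu$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learning}
CE-OBP never has a collision. With an $\alpha$-planner, its expected total loss is at most
\[
\alpha(1+16\varepsilon)\,T\cL^*+5KM\log(2KT)/\varepsilon^2 .
\]
\end{theorem}

With HB-OBP and $\varepsilon=1/2$, the total loss is $O(T\cL^*+KM\log(2KT))$. With exhaustive search and $\varepsilon=\min\{1/2,(K\log(2KT)/T)^{1/3}\}$, the regret relative to the exact optimum is $O(M(K\log(2KT))^{1/3}T^{2/3})$, since $\cL^*\le M$. By Theorem~\ref{thm:stack}, algorithms that converge to disjoint lists can have linear regret relative to this optimum. Unlike the distributed algorithms of~\cite{zuo}, CE-OBP needs player indices, but it needs no collision feedback.

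\section{Discussion and Conclusion}\label{sec:discussion}
Pre-observations let players \textbf{coordinate without communicating}, and \eqref{eq:phi} gives the resulting optimal loss on every instance up to a constant. Several questions remain. The constant in Theorem~\ref{thm:main} is large, so the theorem says little when a constant fraction of the players must go without an arm. The sharp constant at critical load is open. Theorem~\ref{thm:collisions} counts colliding pairs, and we do not know whether it holds with the number of colliding players instead. We also do not know whether $T^{2/3}$ is the best regret rate relative to the exact optimum. Finally, our policies rely on all players seeing the same outcomes, so sensing errors would require new ideas.

\newpage
\appendix
\noindent{\bf\Large Appendix}

\section{Proof of Theorem~\ref{thm:stack}}
\begin{proof}
For any player, let $W_t$ be $L$ times the number of available arms among her first $t$ observations, minus $t$. This walk starts at $0$ and has steps $L-1$ and $-1$. Stack-OBP stops at the first $t\ge1$ with $W_t\ge0$. At that time the last observed arm is available and $W_t\le L-1$.

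\emph{No collisions.} Suppose that two players stop at the same arm after $t$ and $t'$ observations. Their starting points differ, so we may assume that $t-t'$ is a positive multiple of $L$. The first player's walk at time $t-t'$ is a negative multiple of $L$. Her remaining steps are those of the second player, and these sum to at most $L-1$. Her walk therefore ends below $0$, a contradiction.

\emph{Loss of Stack-OBP.} Let $Q_\infty$ be the stopping time on an infinite i.i.d.\ sequence. The walk has positive drift and moves down in unit steps. By conditioning on its first step, it reaches $-1$ with probability $\rho$, and hence reaches $-d$ with probability $\rho^d$. Reversing the order of the first $t$ steps gives
\[
\E Q_\infty=\sum_{t\ge0}\PP(W_1,\dots,W_t<0)=\sum_{t\ge0}\PP(W_t<W_s\text{ for all }s<t)=\sum_{d\ge0}\rho^d=\frac1{1-\rho}.
\]
By Hoeffding's inequality, the probability of abstaining is exponentially small in $\min\{K,1/\tau\}$, and so is $o(\tau)$. This proves the upper bound.

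\emph{Lower bound.} Take a sequence of optimal policies, and follow a uniformly random player, dropping her index. By the upper bound, $\PP(F)\le\cL^*/M\to0$.

Let $\PP'$ be the law under which all means are $\nu:=\mu\rho^{L-1}$. Since $1-\nu=(1-\mu)/\rho$, a history of length $t$ has likelihood ratio $d\PP'/d\PP=\rho^{W_t}$. The strictly convex map $y\mapsto1-\mu+\mu y^L$ fixes $\rho$ and $1$, so its derivative $L\nu$ at $\rho$ is less than $1$. As the policy is collision-free, at most $K\nu$ players play on average under $\PP'$. Hence $\PP'(F)\ge1-L\nu>0$.

For $d\ge0$, let $G(d)$ be the $\PP'$-expected number of observations made from the state $W=-d$. The number of steps leaving $[-d,\infty)$ minus the number entering it equals $\mathbf 1\{W_Q<-d\}$. Taking expectations,
\[
(1-\nu)G(d)-\nu\sum_{i=1}^{L-1}G(d+i)=\PP'(W_Q<-d)\ge1-L\nu-\rho^{-d}\,\PP(F),
\]
where we used $\PP'(F,\,W_Q\ge-d)\le\rho^{-d}\PP(F)$. Let $g:=\inf_d\liminf G(d)$, with the limit taken along the sequence of policies. If $g$ is finite, we obtain $(1-\nu)g\ge1-L\nu+(L-1)\nu g$. So $g\ge1$ in all cases. Under $\PP$, the expected number of observations made from $-d$ is $\rho^dG(d)$. Fatou's lemma gives $\liminf\E Q\ge\sum_d\rho^d$, and $\cL^*\ge\tau M\,\E Q$ by \eqref{eq:ell}.

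\emph{Disjoint lists.} Lists of lengths $a_m$ with $\sum_ma_m\le LM$ lose at least $\sum_m(1-\mu)^{a_m}\ge M(1-\mu)^L$, by convexity.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}
\begin{proof}
The \emph{balance} of a cell is its number of waiting players minus its number of free arms. Matching preserves balances, and the balances always sum to $M-\sum_kY_k$. We show by induction that, after stage $j$, the cell of each block $B$ has balance $r_j(B)-N(B)$. Set $r_{-1}:=0$.

After the merge in stage $j$, this cell has balance $r_{j-1}(B)-N(B)$. Let $R'$ be the number of previously marked arms outside $H_j$. The pool then has balance $M-N(H_j)-R'$. Both the old and the new marks outside $H_j$ are initial segments of the priority order on those arms, so marks are only gained or only lost.

If $R_j>R'$, the pool has balance $R_j-R'$, so it holds enough waiting players. If $R_j<R'$, its balance is at most $R_j-R'$, so it holds enough free arms. The transfers are therefore feasible, and they give each block the claimed balance. The pool is left with balance $M-N(H_j)-R_j\le0$. After matching, the number of players waiting in a cell is the positive part of its balance, which gives the stated formula.

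By a second induction, the pool and all transfers up to stage $j$ are determined by the outcomes on $H_j$. Likewise, the history of the cell of a level-$j$ block $B$ is determined by the outcomes on $H_j\cup B$, and its free arms lie in this set. Indeed, the cells that join the pool belong to blocks inside $H_j$, and the cells that merge into $B$ belong to blocks inside $B$.

A waiting player therefore observes $H_j$, computes her cell after the transfers, observes its block if it has one, and computes the matching in her cell. Through stage $j$ she observes at most $|H_j|+\sum_{i\le j}2^i\le2^{j+2}$ arms. All steps take polynomial time for rational means, since priorities can be compared by their signs and squares. Each arm is assigned at most once, for every outcome vector, so there are no collisions.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}
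Let $\PP_x$ be the law under which the means are $\mu_k(x)$. Define $\xi_k:=(\mu_k-Y_k)/\sigma_k$, with $\xi_k:=0$ if $\sigma_k=0$. Under $\PP$, this variable has mean $0$ and variance at most $1$. If $\sigma_k>0$, the likelihood ratio $d\PP_x/d\PP$ of $Y_k$ is
\begin{equation}\label{eq:lr}
1+\min\{x,\mu_k/\sigma_k\}\,\xi_k\ \le\ (1+x\xi_k)_+\ \le\ e^{x\xi_k}.
\end{equation}
For the first inequality, note that when $x>\mu_k/\sigma_k$, either $\xi_k>0$ or the left side is $0$. If $\sigma_k=0$, the ratio is $1$ and the same bounds hold.

For player $m$, let $X_t$ be the sum of $\xi_k$ over her first $t$ observations, and let $A_m:=\max_{t\le Q_m}\max\{|X_t|,\sqrt t\}$. The stopped process $X$ is a martingale under $\PP$, so Doob's inequality gives $\E A_m^2\le5\,\E Q_m$. Fix $\Lambda\ge1$. Call player $m$ \emph{regular at $x$} if $\Lambda xA_m<1$, and let $E_m(x)$ be the event that she abstains or is not regular at $x$.

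\begin{lemma}\label{lem:change}
Every policy, with or without collisions, satisfies
\[
\tau\int_0^{1/\tau}\sum_m\PP_{1/\sqrt u}\big(E_m(1/\sqrt u)\big)\,du\le31e\,\Lambda^2\,\cL_\mu(\pi).
\]
\end{lemma}
\begin{proof}
If the player is regular, the likelihood ratio of her whole history is at most $e$, by \eqref{eq:lr}. Otherwise, stop her at the first $t$ with $\Lambda x\max\{|X_t|,\sqrt t\}\ge1$. The ratio before this step is at most $e$, and the step has $|\xi_k|\le2A_m$. The ratio at this stopping time is thus at most $e(1+2xA_m)\le3e\Lambda xA_m$. Therefore
\[
\PP_x(E_m(x))\le e\,\PP(F_m)+3e\,\E\big[\Lambda xA_m\,\mathbf 1\{\Lambda xA_m\ge1\}\big].
\]
Put $x=1/\sqrt u$ and use $\int_0^{a^2}a\,u^{-1/2}du=2a^2$ with $a=\Lambda A_m$. Player $m$ contributes at most $e\,\PP(F_m)+30e\Lambda^2\tau\,\E Q_m$, which is at most $31e\Lambda^2\,\E\ell_m$ by \eqref{eq:ell}.
\end{proof}

Under a collision-free policy, at least $(M-\sum_kY_k)_+$ players abstain, so $D(x)\le\sum_m\PP_x(E_m(x))$. Lemma~\ref{lem:change} with $\Lambda=1$, together with $\tau M\le\cL^*$, gives $\Phi\le(31e+1)\cL^*\le86\,\cL^*$. \qed

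\section{Proof of Theorem~\ref{thm:main}: Upper Bound}
If $\tau>1/4$, the loss is at most $M\le4\Phi$. Otherwise, let $J\ge0$ be the largest integer with $2^{J+2}\le1/\tau$. Let $U_j$ be the expected number of players waiting after stage $j$, with $U_{-1}:=M$. We may define the stages for all $j$, since nothing changes once the head contains every real arm. By Lemma~\ref{lem:local} and $1<\tau2^{J+3}$,
\begin{equation}\label{eq:stages}
\cL_\mu(\text{HB-OBP})\le\tau\sum_{j=0}^J2^{j+2}U_{j-1}+U_J\le4\tau M+8\tau\sum_{j=0}^J2^jU_j .
\end{equation}

We write $n:=2^j$ throughout. For a shell $S$ of rank at least $j$, let $\omega_j(S)$ be the expected number of players waiting in its cells after stage $j$, given the outcomes on $H_j$. These outcomes determine the marks and are independent of the outcomes on $S$. Call $S$ \emph{nearly sure} at stage $j$ if it belongs to the high list and $ns_S^2<1$. The first two lemmas bound $\omega_j(S)$, and the third relates the result to $D$.

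\begin{lemma}\label{lem:sure}
Let $\eta_j$ be the expected number of players waiting in nearly sure shells after stage $j$. Then $\sum_{j\ge0}2^j\eta_j=O(M)$.
\end{lemma}
\begin{proof}
Suppose first that $n\ge4M$. If a nearly sure shell exists, the head contains $n$ arms with mean above $1/2$. Players remain only if $N(H_j)<M\le n/4$. Hoeffding's inequality gives $\eta_j\le Me^{-n/8}$, so these stages contribute $O(M)$.

Now let $j_0$ be the last stage with $n<4M$. An arm marked in a stage $j\le j_0$ either lies in $H_{j_0}$ or is among the $M$ arms of highest priority outside $H_{j_0}$. The high-list arms marked in these stages therefore lie in a fixed set of size at most $5M$. The quantity $(r_j(B)-N(B))_+$ is at most the number of unavailable marked arms in $B$. Hence each arm $k$ of this set contributes at most $1-\mu_k$ to $\eta_j$. It contributes only while its shell is nearly sure, in which case $2^j(1-\mu_k)\le2n\sigma_k^2<2$. Summing a geometric series, its contribution to $\sum_j2^j\eta_j$ is at most $4$.
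\end{proof}

\begin{lemma}\label{lem:shell}
If $S$ has rank at least $j$ and is not nearly sure at stage $j$, then
\[
\omega_j(S)\le e^6\sum_{t=1}^\infty e^{-t}\big(r_j(S)-c_S(t/\sqrt n)\big)_+ .
\]
\end{lemma}
\begin{proof}
Write $\omega=\omega_j(S)$, $r=r_j(S)$ and $c_t=c_S(t/\sqrt n)$. We always have $\omega\le r$, which settles the dummy shell. Otherwise, let $b$ be the number of level-$j$ blocks of $S$, and let $v:=\sqrt n\,s_S$. By \eqref{eq:cap}, $c_t=\lceil(m_S-tbv)_+\rceil$.

If $v<1$, then $S$ is in the low list, where $\mu_k\le2\sigma_k^2$. So $m_S\le2bv^2\le2bv$, and $\omega\le r=r-c_2$.

Now let $v\ge1$ and $u:=(m_S-r)/(bv)$. Since $bv\ge1$,
\begin{equation}\label{eq:rc}
r-c_t\ge\min\{r,\ (t-u-1)bv\}.
\end{equation}
The marked arms are the first $r$ arms of $S$, so each block $B$ has $r_j(B)\le r/b+1$. The sums of a monotone sequence in $[0,1]$ over its residue classes differ by at most $1$, so $\E N(B)\ge m_S/b-1$. With $\zeta_B:=(\E N(B)-N(B))/v$, it follows that
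\[
r_j(B)-N(B)\le v(\zeta_B+2-u).
\]
The variable $\zeta_B$ is a sum of independent centered terms, each at most $1$, with total variance at most $1$. Thus $\E(\zeta_B)_+\le1$. Also $\E e^{\zeta_B}\le e$, because $e^y\le1+y+y^2$ for $y\le1$.

If $u<0$, then $\omega\le\min\{r,(3-u)bv\}\le r-c_4$ by \eqref{eq:rc}.

If $u\ge0$, the inequality $y_+\le e^{y-1}$ gives $\omega\le bv\,e^{2-u}$. We also have $\omega\le\sum_Br_j(B)\,\PP(\zeta_B>u-2)\le r\,e^{3-u}$. For $t=\lceil u\rceil+2$, these bounds and \eqref{eq:rc} give $\omega\le e^{3-u}\min\{r,bv\}\le e^{6-t}(r-c_t)$.
\end{proof}

Outside $H_j$, the marked arms and the arms of priority above $z$ are initial segments of the same order. The differences $r_j(S)-c_S(z)$ are therefore all nonnegative or all nonpositive. Summing over the shells of rank at least $j$,
\[
\sum_S\big(r_j(S)-c_S(z)\big)_+=\Big(M-N(H_j)-\sum_Sc_S(z)\Big)_+ .
\]
Let $\Delta_j(z)$ be the expectation of the right side. Lemma~\ref{lem:shell} gives
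\begin{equation}\label{eq:U}
U_j\le\eta_j+e^6\sum_{t=1}^\infty e^{-t}\,\Delta_j(t/\sqrt n).
\end{equation}

\begin{lemma}\label{lem:head}
For $0<z\le1/8$, we have $\ \Delta_j(z)\le D(8z)+\sup_{y>0}e^{-ny^2/64}D(y)+2Me^{-n/8}$.
\end{lemma}
\begin{proof}
Let $x:=8z\le1$. Take independent uniform variables $V_k\in(0,1)$ and set $Y_k(y):=\mathbf 1\{V_k\le\mu_k(y)\}$, with $Y_k=Y_k(0)$. We first consider one list and index its arms by position. Define
\[
Z:=\sum_{k\le n}Y_k+\sum_Sc_S(z),\qquad \beta:=\sum_{k>n}\mu_k(x),
\]
where $S$ ranges over the shells of this list of rank at least $j$. Then $\Delta_j(z)=\E(M-Z_{\rm hi}-Z_{\rm lo})_+$.

\emph{Step 1: the shells.} Suppose that $\beta>0$. The arms with $\mu_k(x)>0$ form a prefix $1,\dots,q$ of the list, with $q>n$. In the low list this holds because $\mu_k/\sigma_k$ is nonincreasing. In the high list the prefix is the whole list, because $x\sigma_k\le1/2$.

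The shells with $n\le2^i<q$ cover positions $n+1,\dots,q$. The shell of rank $j$ has $w_S=n\sigma_n$. A shell of rank $i>j$ has $w_S\le2\sum_{2^{i-1}<k\le2^i}\sigma_k$. Using $c_S(z)\ge m_S-zw_S$ for these shells and $c_S(z)\ge0$ for the others,
\begin{equation}\label{eq:debt}
\sum_Sc_S(z)\ge\sum_{n<k\le q}(\mu_k-2z\sigma_k)-zn\sigma_n\ge\beta-zn\sigma_n .
\end{equation}

\emph{Step 2: the head.} Still assuming $\beta>0$, let $p:=\min\{\mu_n,1/2\}$. Then $x\sigma_n\le p\le\mu_k$ for all $k\le n$. Label a head arm \emph{deep} if $V_k\le\mu_k-p$, \emph{shallow} if $\mu_k-p<V_k\le\mu_k$, and \emph{unavailable} otherwise. Let $\bar N$ be the conditional expectation of $\sum_kY_k(x)$ over this list, given the labels. Call the list \emph{good} if at least $np/8$ of its head arms are shallow.

Head arms satisfy $\mu_k(x)\le\mu_k-x\sigma_n$, so a shallow arm has $Y_k(x)=0$ with conditional probability at least $x\sigma_n/p$. For a good list, \eqref{eq:debt} gives
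\[
\bar N\le\sum_{k\le n}Y_k-\frac{np}8\cdot\frac{x\sigma_n}p+\beta\le Z .
\]
If instead $\beta=0$, we call the list good and define $\bar N$ by conditioning on the outcomes of its head arms. Then $\bar N\le Z$ holds trivially.

\emph{Step 3: combining the lists.} By Jensen's inequality, the event that both lists are good contributes at most $\E(M-\bar N_{\rm hi}-\bar N_{\rm lo})_+\le D(x)$ to $\Delta_j(z)$. In the high list, each head arm is shallow with probability $1/2$, so this list fails to be good with probability at most $e^{-n/8}$. This contributes at most $Me^{-n/8}$.

It remains to treat the event that the high list is good and the low list is not. This requires $\beta>0$ for the low list, and from now on $p$ and $\sigma_n$ refer to that list. Let $N_{\rm d}$ be its number of deep arms. By Hoeffding's inequality, the event $N_{\rm d}>3n/4$ contributes at most $Me^{-n/8}$.

Condition on the high list and on a set of deep arms with $N_{\rm d}\le3n/4$. At least $n/4$ low head arms are not deep, and each is shallow independently with probability $p/(1-\mu_k+p)\ge p$. By the Chernoff bound, the low list fails to be good with conditional probability at most $e^{-np/32}$. Since $Z_{\rm lo}\ge N_{\rm d}$, the remaining contribution is at most
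\[
e^{-np/32}\,\E(M-\bar N_{\rm hi}-N_{\rm d})_+ .
\]
Take $y:=p/\sigma_n\ge x$. In the low list, $\mu_k(y)\le\mu_k-p$ for $k\le n$ and $\mu_k(y)=0$ for $k>n$. So the sum of $Y_k(y)$ over this list is at most $N_{\rm d}$. In the high list, $Y_k(y)\le Y_k(x)$. By Jensen's inequality, the last expectation is at most $D(y)$. Finally, $y^2=p/(1-p)\le2p$, so $e^{-np/32}\le e^{-ny^2/64}$.
\end{proof}

We can now finish the proof. Since $D$ is nondecreasing, the supremum in Lemma~\ref{lem:head} is at most $\sum_{t\ge1}e^{-(t-1)^2/64}D(t/\sqrt n)$. In \eqref{eq:U}, we apply Lemma~\ref{lem:head} for $t\le\sqrt n/8$ and use $\Delta_j\le M$ for larger $t$. For a universal constant $C_1$, this gives
\[
U_j\le\eta_j+C_1Me^{-\sqrt n/8}+C_1\sum_{t=1}^\infty t^{-4}D(t/\sqrt n).
\]
The first two terms contribute $O(\tau M)$ to \eqref{eq:stages}, by Lemma~\ref{lem:sure}. For the third, monotonicity of $D$ and a change of variables give
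\[
\tau\sum_{j=0}^J2^jD\big(t2^{-j/2}\big)\le2\tau\int_0^{1/\tau}D(t/\sqrt u)\,du=2t^2\tau\int_0^{1/(\tau t^2)}D(1/\sqrt u)\,du\le2t^2\Phi .
\]
Since $\sum_tt^{-2}<\infty$, the loss of HB-OBP is $O(\Phi)$. It is at least $\cL^*$ because HB-OBP is collision-free. \qed

\section{Proof of Corollary~\ref{cor:sqrt}}
\begin{proof}
(a) Let $G(x):=\sum_k\min\{\mu_k,x\sigma_k\}=M-\E N_x$. Jensen's inequality and the monotone coupling of $N_0$ and $N_x$ give $\max\{D(0),G(x)\}\le D(x)\le D(0)+G(x)$. For $u\le1/\tau$, we have $G(\sqrt\tau)\le G(1/\sqrt u)\le G(\sqrt\tau)/\sqrt{\tau u}$. Integrating in \eqref{eq:phi} and applying Theorem~\ref{thm:main} proves the claim.

(b) For $x\le1$, let $f(x):=((1+\delta)x-\delta)_+=(1-\E N_x/M)_+$. The standard deviation of $N_x$ is at most $\sqrt K/2\le\tau M$, so $f(x)\le D(x)/M\le f(x)+\tau$. Hence
\[
\Phi/(\tau M)=\Theta\Big(1+\int_1^{1/\tau}f(1/\sqrt u)\,du\Big).
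\]
We have $f(x)\le2x$, with $f(x)=0$ for $x\le\delta/2$ and $f(x)\ge x/2$ for $x\ge2\delta$. The right side is therefore $\Theta(\min\{\tau^{-1/2},\delta^{-1}\})$.

With communication, the waiting players repeatedly observe distinct unobserved arms, and each plays the first available arm that she finds. At most $K$ observations are made in total. A player who reaches the observation limit has $\ell_m\le2\tau Q_m$. Any other player abstains only if all available arms are taken. The loss is thus at most $2\tau K+D(0)=O(\tau M)$, and every player loses at least $\tau$.
\end{proof}

\section{Proof of Theorem~\ref{thm:collisions}}
\begin{proof}
We use the notation of Appendix~\ref{app:lower}, with $\Lambda:=1+\log(M/\tau)$. Fix $x>0$ and let $y:=\Lambda x$. For two players, run one and then the other, observing each arm at most once. Let $\tilde X$ be the sum of $\xi_k$ over the distinct arms observed. By \eqref{eq:lr}, this joint history has likelihood ratio at most $e^{x\tilde X}$.

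Let $\mathcal R$ be the event that both players are regular at $x$. On $\mathcal R$, fewer than $2/y^2$ arms are observed, and each has $y|\xi_k|\le2$. For all real $a$, we have $e^a\mathbf 1\{|a|\le2\}\le1+a+2a^2$. The running product of the factors
\[
e^{y\xi_k}\,\mathbf 1\{y|\xi_k|\le2\}/(1+2y^2)
\]
is therefore a nonnegative supermartingale under $\PP$. It follows that $\E[e^{y\tilde X}\mathbf 1_{\mathcal R}]\le(1+2y^2)^{2/y^2}\le e^4$. When $x\tilde X>1$, we have $e^{x\tilde X}\le e^{1-\Lambda}e^{y\tilde X}=(\tau/M)e^{y\tilde X}$. Splitting on this event,
\[
\PP_x(\text{the pair collides},\ \mathcal R)\le e\,\PP(\text{the pair collides})+e^4\tau/M .
\]
The number of regular players who play is at most $\sum_kY_k$ plus the number of colliding pairs among them. Taking expectations under $\PP_x$,
\[
D(x)\le\sum_m\PP_x(E_m(x))+e\,\Gamma(\pi)+e^4\tau M/2 .
\]
Now integrate, apply Lemma~\ref{lem:change}, and use $\tau M\le\cL_\mu(\pi)$ and $31e+1+e^4/2<113$.
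\end{proof}

\section{Proof of Theorem~\ref{thm:learning}}
We first show that accurate estimates preserve the loss of every policy up to a multiplicative factor. Let $\mathrm{kl}$ denote the Bernoulli relative entropy.

\begin{lemma}\label{lem:stable}
If $\mathrm{kl}(\hat\mu_k,\mu_k)\le\varepsilon^2\tau$ for all $k$, then every policy $\pi$ satisfies
\[
(1-\varepsilon)^2\cL_{\hat\mu}(\pi)\le\cL_\mu(\pi)\le(1+\varepsilon)^2\cL_{\hat\mu}(\pi).
\]
\end{lemma}
\begin{proof}
Fix the seed, and let $P$ and $\hat P$ be the laws of player $m$'s history $h$ under $\mu$ and $\hat\mu$. The chain rule and \eqref{eq:ell} give $\mathrm{KL}(\hat P\|P)\le\varepsilon^2\tau\,\hat\E Q_m\le\varepsilon^2\,\hat\E\ell_m$. By the triangle inequality, $\ell_m\le1$, and the bound of squared Hellinger distance by relative entropy,
\[
\Big(\sqrt{\E\ell_m}-\sqrt{\hat\E\ell_m}\Big)^2\le\sum_h\Big(\sqrt{P(h)}-\sqrt{\hat P(h)}\Big)^2\le\mathrm{KL}(\hat P\|P)\le\varepsilon^2\,\hat\E\ell_m .
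\]
Rearrange, sum over the players, and average over the seed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
Sweeps have no collisions and give all players the same $\hat\mu$. The players then follow one collision-free policy $\hat\pi$, so they never collide.

If $K\tau\le1$, a sweep takes one round and has expected loss at most $D(0)+\tau KM\le\cL^*+\tau KM$. Otherwise it takes at most $2K\tau+1\le3K\tau$ rounds. In both cases, the sweeps cost at most $3\tau KMn_0$ beyond $\cL^*$ per round.

By the Chernoff bound, the hypothesis of Lemma~\ref{lem:stable} fails with probability at most $2Ke^{-n_0\varepsilon^2\tau}\le1/T$. This event adds at most $M$ to the expected total loss. When the hypothesis holds, an optimal policy $\pi^*$ for $\mu$ satisfies
\[
\cL_\mu(\hat\pi)\le\alpha(1+\varepsilon)^2\cL_{\hat\mu}(\pi^*)\le\alpha\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\cL^*\le\alpha(1+16\varepsilon)\cL^* .
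\]
The remaining rounds are independent of $\hat\mu$, and $3\tau KMn_0+M\le5KM\log(2KT)/\varepsilon^2$. Summing over the rounds proves the theorem.
\end{proof}

\end{document}
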